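# SIMULTANEOUS CONFIDENCE INTERVALS FOR HIGH DIMENSIONAL NORMAL DATA: THE PRICE OF UNKNOWN CORRELATIONS

Claude

*Autonomous unpublished manuscript*

We consider simultaneous confidence intervals for the $p$ components of a normal mean, based on $N=n+1$ observations with an unknown nonsingular covariance matrix. If the correlations were known, each sample standard error could be multiplied by the exact critical value of the largest absolute $t$-statistic. We ask how close to this value a multiplier can be if it must be valid for every covariance matrix. For a fixed confidence coefficient above $1/2$, and with randomization allowed, the best worst-case ratio of the median multiplier to the exact critical value is of order $1+p^{1/n}/n$, for all $n$ and $p$. Thus the ratio can be kept bounded if and only if $p^{1/n}=O(n)$. An explicit multiplier, valid in finite samples, has ratio at most $1+o(1)$ when $p^{1/n}=o(n)$. For $p^{1/n}$ above a constant, the lower bound extends to intervals of arbitrary form, with lengths measured in sample standard errors.

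*Key words and phrases:* Adaptation, Bonferroni inequality, maximum of $t$-statistics, minimax lower bound, nearly singular covariance matrix.

## 1. Introduction

A gene expression experiment may measure tens of thousands of correlated genes on only a handful of individuals. Srivastava (2007) developed tests for the mean vector of such data, and in his Section 5 considered simultaneous confidence intervals for its components. He found the Bonferroni intervals too wide to be useful and proposed shorter approximate intervals, with a multiplier estimated from the sample covariance matrix. This raises the question of how much can be gained from the correlations without giving up the confidence coefficient.

The same paper contains a case in which the gain appears to be very large. By its Theorem 2.1, the Moore-Penrose version of Hotelling's statistic has an exact $F$-distribution when the covariance matrix has rank at most $n$. A multiplier of order $n$ then suffices for any number of genes, while the Bonferroni multiplier grows like $n^{1/2}p^{1/n}$. Srivastava remarked that he had no test for the rank assumption. We show that this difficulty forces every valid procedure to use a multiplier of order at least $p^{1/n}$ at some covariance matrices close to rank $n$. We also show that, up to a constant factor, no other covariance matrices are harder. The limit of adaptation therefore lies at $p^{1/n}\asymp n$. For $n=4,5,6$, the values of $n^n$ are 256, 3125 and 46656.

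For testing a specified mean, permutation and rotation methods take account of the correlations exactly; see Westfall and Young (1993), Läuter *et al.* (1998) and Langsrud (2005). They use the data centered at the true mean, which are not available for confidence intervals. Arlot *et al.* (2010) gave resampling confidence regions valid for all $n$ and $p$. Their regions are not Studentized, and in the normal case they require a bound on the standard deviations or an estimate of one.

Asymptotic calibration has been studied by Fan *et al.* (2007), Chernozhukov *et al.* (2013) and Zinovev (2026), with $\log p$ smaller than a fractional power of $n$. Deng (2020) reached $\log p=o(n)$, under suitable conditions, by inflating the bootstrap quantile. The work closest to our question is the preprint *Optimal widths of simultaneous confidence intervals for high-dimensional means* (2026). It gives a necessary and sufficient condition for valid intervals to approach the Gaussian critical value when the variances and correlations are unknown.

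These asymptotic results allow non-normal data, whereas we assume normality throughout. Our benchmark is the exact Studentized critical value, which can greatly exceed the Gaussian one when $\log p$ is large compared with $n$. The transition we find occurs in that range, at $\log p\approx n\log n$. To our knowledge, neither the transition nor the order $1+p^{1/n}/n$ has been obtained before.

The one-sample results are stated in Section 2 and extended to two samples in Section 3. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2. One-sample problem

Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be iid $N_p(\boldsymbol\mu,\Sigma)$, $\Sigma>0$, with sample mean $\bar{\boldsymbol x}$ and sample covariance matrix $S=(s_{ij})$ on $n=N-1\ge1$ degrees of freedom. Fix $0<\alpha<1/2$, and put

$$t_i=\frac{N^{1/2}(\bar x_i-\mu_i)}{s_{ii}^{1/2}},\qquad M=\max_{i\le p}|t_i|,\qquad c_\alpha(\Sigma)=\inf\{c:P(M>c)\le\alpha\}.$$

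The critical value $c_\alpha(\Sigma)$ depends on $\Sigma$ only through the correlations.

We call intervals $I_1,\dots,I_p$, possibly randomized, *honest* if $P(\mu_i\in I_i\text{ for all }i)\ge1-\alpha$ for all $\boldsymbol\mu$ and all $\Sigma>0$. A possibly randomized statistic $\hat c\in[0,\infty]$ is an *honest multiplier* if the intervals

$$\bar x_i\pm\hat c\,(s_{ii}/N)^{1/2},\qquad i=1,\dots,p,$$

are honest, that is, if always $P(M\le\hat c)\ge1-\alpha$. Writing med for the smallest median, define

$$\Pi(n,p)=\inf_{\hat c\ \text{honest}}\ \sup_{\boldsymbol\mu,\ \Sigma>0}\ \frac{\operatorname{med}_{\boldsymbol\mu,\Sigma}(\hat c)}{c_\alpha(\Sigma)},\qquad \kappa=\frac{p^{1/n}}{n}.$$

**THEOREM 2.1.** *There are positive constants $C_1,C_2$, depending only on $\alpha$, such that for all $n\ge1$ and $p\ge1$,*

$$C_1(1+\kappa)\le\Pi(n,p)\le C_2(1+\kappa).$$

*Moreover, $\limsup\Pi(n,p)\le1$ along any sequence with $\kappa\to0$.*

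### 2.1. A lower bound for arbitrary intervals

The intervals in the next theorem need not be centered at $\bar x_i$, and they may pool information across genes in any way.

**THEOREM 2.2.** *For $0<\eta<1-\alpha$ there are positive constants $c$ and $C$, depending only on $\eta$, with the following property. Let $p^{1/n}\ge C$, and let $I_1,\dots,I_p$ be honest. Then there exist $\boldsymbol\mu$ and $\Sigma>0$ such that*

$$c_\alpha(\Sigma)\le n/\alpha$$

*and, with probability at least $1-\alpha-\eta$, more than $(1-\eta)p$ of the intervals satisfy*

$$\operatorname{length}(I_i)>2c\,p^{1/n}(s_{ii}/N)^{1/2}.$$

The proof uses a model with exactly $n$ common factors and a small specific variance. Raising that variance from nearly zero to a small multiple of $1/n$ changes the distribution of the residuals only slightly, once the loadings are averaged out. Yet it raises $M$ from order at most $n$ to order at least $p^{1/n}$. A related sensitivity to the degrees of freedom is known for smooth $t$-fields, which have singularities when the degrees of freedom are too few for their dimension (Worsley (1994)).

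### 2.2. A multiplier based on the residual contrasts

As in Dempster (1958), apply a fixed orthogonal transformation, such as Helmert's, to obtain $\boldsymbol y_0=N^{1/2}(\bar{\boldsymbol x}-\boldsymbol\mu)$ and $n$ observable contrasts $\boldsymbol y_1,\dots,\boldsymbol y_n$. These $n+1$ vectors are iid $N_p(\mathbf 0,\Sigma)$, and $nS=\sum_{j=1}^n\boldsymbol y_j\boldsymbol y_j'$. Write $y_{ij}$ for the $i$-th component of $\boldsymbol y_j$. For $n\ge2$, let

$$R_j=\max_{i\le p}\frac{|y_{ij}|}{(ns_{ii}-y_{ij}^2)^{1/2}},\qquad j=1,\dots,n,$$

with ordered values $R_{(1)}\le\dots\le R_{(n)}$ and $R_{(n+1)}=\infty$. We propose

$$\hat c_\alpha=n^{1/2}R_{(k)},\qquad k=\lceil(1-\alpha)(n+1)\rceil.\tag{2.1}$$

**THEOREM 2.3.** *Let $n\ge2$.*

(a) *The multiplier $\hat c_\alpha$ is honest for every $p$.*

(b) *For every $\eta>0$ there are $K$ and $n_0$, depending only on $\alpha$ and $\eta$, such that for $n\ge n_0$, $\log p\le n^2$ and all $\Sigma>0$,*

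$$P\big\{\hat c_\alpha\le[1+K(\kappa^{1/2}+\kappa)]M+K\big\}\ge1-\eta.$$

(c) *If $\kappa\to0$, then for every $\epsilon>0$,*

$$\limsup\ \sup_{\Sigma>0}P\{\hat c_\alpha>(1+\epsilon)c_\alpha(\Sigma)\}\le\alpha.$$

Part (a) is the rank argument of conformal prediction (Vovk *et al.* (2005)). Replacing an unobservable standardized score by an observable upper bound is also the device of Fan and Sesia (2025).

The new statements are (b) and (c). Part (b) compares $\hat c_\alpha$ with $M$, the smallest multiplier that would have covered in the sample at hand. The difficulty is that $R_j$ has one degree of freedom fewer than $M$. Once $p^{1/n}$ is large compared with $n^{1/2}$, a single additional contrast can change the smallest sample variances by a large factor, so a gene-by-gene comparison fails. We use instead a small rotation of the sample, which allows the maximizing gene to change.

### 2.3. Comparison with other intervals

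For $p\ge3^n$, Lemma A.1 shows that the Bonferroni multiplier lies between $n^{1/2}(p/\alpha)^{1/n}/3$ and $n^{1/2}(p/\alpha)^{1/n}$. Since $\inf_\Sigma c_\alpha(\Sigma)$ is of order one, its worst-case ratio is of order $n^{3/2}\kappa$. Thus for $p\ge\max(3,n)^n$, this ratio can be improved by a factor of order $n^{3/2}$ and no more. In particular, for fixed $n$ it can be improved only by a constant factor.

The multiplier in Subsection 5.1 of Srivastava (2007) is $\{n/(p\hat b)\}^{1/2}A_\alpha$, where $A_\alpha^2\sim n$ and $\hat b\to1$ in probability when $\Sigma=I$. It was offered as an approximation. If $\Sigma=I$, $n\to\infty$ and $n^2=O(p)$, it is bounded in probability while $M\to\infty$, so the simultaneous coverage tends to zero.

## 3. Two-sample problem

Consider independent normal samples of sizes $N_1$ and $N_2$ with a common covariance matrix, and intervals for the components of $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2$. Take $n=N_1+N_2-2$ and the pooled $S$. Replace $\bar{\boldsymbol x}$ by $\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2$, and replace $N$ in the standard errors by $N_1N_2/(N_1+N_2)$. Theorems 2.1 to 2.3 then hold as stated.

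Indeed, the upper bounds use only the fact that $\boldsymbol y_0,\dots,\boldsymbol y_n$ are iid. For the lower bound, the data contain one further vector, the grand mean, whose expectation is a free parameter. Give that parameter, independently, the same uniform prior as $\boldsymbol\mu$. Step 2 of the proof of Theorem 2.2 then applies to the grand mean just as it does to $\bar{\boldsymbol x}$.

## 4. Concluding remarks

For normal data, $n$ residual contrasts are enough to match the exact critical value asymptotically, in median and uniformly over the correlations, as long as $p^{1/n}=o(n)$. When $p^{1/n}/n\to\infty$, no honest multiplier comes within a constant factor of it. The obstruction is caused by Studentization. With known variances, the contrasts give $n$ independent copies of the pivot, whatever the value of $p$.

We have not determined the best constants in Theorem 2.1. Also, Theorem 2.2 allows the variances of the genes to be arbitrarily unequal, so it does not rule out gains from a model that ties them together.

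## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $T_n$ for a Student variable on $n$ degrees of freedom.

We use two standard facts about a 1-Lipschitz function $f$ of a standard normal vector (Ledoux (2001)). First, $\operatorname{var}f\le1$. Second, for $\delta>0$,

$$P(f\le c+\delta)\ge\Phi\big(\Phi^{-1}(P(f\le c))+\delta\big).\tag{A.1}$$

**LEMMA A.1.** *For $u,c,q>0$,*

$$P(\chi_m^2\le mu^2)\le(e^{1/2}u)^m,\qquad P(|T_n|\le c)\le c,\qquad P(|T_n|>n^{1/2}q)\le q^{-n}.$$

*If $q\ge1$, then also $P(|T_n|>n^{1/2}q)\ge(3q)^{-n}$.*

**PROOF.** The first inequality follows from Chernoff's bound. The second holds because the density of $T_n$ is less than $1/2$.

Next, $P(|T_n|>n^{1/2}q)$ is the probability that a Beta$(n/2,1/2)$ variable is below $s=(1+q^2)^{-1}$. This variable is stochastically larger than a Beta$(n/2,1)$ variable, which gives the upper bound $s^{n/2}\le q^{-n}$. Its density is at least $x^{n/2-1}/\pi$. For $q\ge1$ this gives the lower bound $2(\pi n)^{-1}(2^{1/2}q)^{-n}\ge(3q)^{-n}$. ∎

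Since $M\ge|t_1|$, it follows that $c_\alpha(\Sigma)\ge1/2$ for every $\Sigma$.

**LEMMA A.2.** *Let $G=(\boldsymbol g,G_1)$ be an $n\times(n+1)$ matrix of iid $N(0,1)$ variables, where $G_1$ is $n\times n$, and let $W=G_1'G_1$.*

(a) *We have $\boldsymbol g'(G_1G_1')^{-1}\boldsymbol g=|\boldsymbol g|^2/\zeta^2$, where $\zeta^2\sim\chi^2_1$ is independent of $\boldsymbol g$.*

(b) *For $\tau>0$, both $P(\lambda_{\min}(W)\le\tau^2)$ and the total variation distance between the laws of $W$ and $W+\tau^2I$ are at most $3\tau n^{1/2}$.*

**PROOF.** Part (a) is the usual representation of Hotelling's statistic when the dimension equals the degrees of freedom. The bound $P(\lambda_{\min}(W)\le\tau^2)\le2.35\,\tau n^{1/2}$ is proved by Sankar *et al.* (2006); see also Edelman (1988).

The density $f$ of $W$ is proportional to $(\det W)^{-1/2}\exp(-\operatorname{tr}W/2)$. Hence $f(\Omega-\tau^2I)\ge f(\Omega)$ whenever $\lambda_{\min}(\Omega)>\tau^2$. The minimum of the two densities therefore has integral at least $P(\lambda_{\min}(W)>\tau^2)$. ∎

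**PROOF OF THEOREM 2.2.** Put

$$\delta=\eta/16,\qquad C=3/\delta^2,\qquad c=\delta^6/3,\qquad q=\delta^2p^{1/n}/3\ge1.$$

Let $J_i=\{N^{1/2}(\bar x_i-m)/s_{ii}^{1/2}:m\in I_i\}$, so that $\mu_i\in I_i$ if and only if $t_i\in J_i$. Call $J_i$ *short* if its length is at most $2cp^{1/n}=2\delta^4q$. Let $F$ be the event that at least $\delta p$ of the $J_i$ are short. It suffices to find a parameter value with $c_\alpha(\Sigma)\le n/\alpha$ and $P(F^c)\ge1-\alpha-\eta$.

*Step 1. A family of priors.* For $\tau,H>0$, let

$$\Sigma=D(LL'+\tau^2I)D,\qquad D=\operatorname{diag}(e^{u_1},\dots,e^{u_p}).$$

Here $L$ is a $p\times n$ matrix of iid $N(0,1)$ variables, the $u_i$ are uniform on $[-H,H]$, and the $\mu_i$ are uniform on $[-e^{2H},e^{2H}]$, all independently. We may write

$$(\boldsymbol y_0,\dots,\boldsymbol y_n)=D(LG+\tau\Xi),$$

with $G$ as in Lemma A.2 and $\Xi$ a further independent standard normal matrix.

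Denote the $i$-th row of $LG+\tau\Xi$ by $(z_i,\boldsymbol r_i')$, where $\boldsymbol r_i\in\mathbb R^n$. Given $G$, these rows are iid $N_{n+1}(\mathbf 0,G'G+\tau^2I)$. In particular, $\boldsymbol r_i$ has conditional covariance matrix $\Omega=W+\tau^2I$. We have $t_i=n^{1/2}z_i/|\boldsymbol r_i|$, and the data are equivalent to

$$\bar x_i=\mu_i+N^{-1/2}e^{u_i}z_i,\qquad \ell_i=u_i+\log|\boldsymbol r_i|,\qquad \boldsymbol b_i=\boldsymbol r_i/|\boldsymbol r_i|,\qquad i\le p.$$

*Step 2. Removing location and scale.* This is the usual Hunt-Stein device. Let $P_\tau$ be the joint law of $(L,G,\Xi,\boldsymbol\ell,\bar{\boldsymbol x})$ and any auxiliary randomization. Let $P_\tau^*$ be the law in which $(\boldsymbol\ell,\bar{\boldsymbol x})$ is instead uniform on $[-H,H]^p\times[-e^{2H},e^{2H}]^p$, independently of the other variables.

Compare shifted uniform distributions, first for $\bar{\boldsymbol x}$ given $\boldsymbol u$, and then for $\boldsymbol\ell$. Conditionally on $(L,G,\Xi)$, the total variation distance between the two laws is at most

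$$\sum_i\big(e^{-H}|z_i|+H^{-1}\big|\log|\boldsymbol r_i|\big|\big).$$

By bounded convergence, the distance between $P_\tau$ and $P^*_\tau$ tends to zero as $H\to\infty$ with $n,p,\tau$ fixed.

*Step 3. Short intervals fail when $\tau=\tau_1=\delta n^{-1/2}$.* Given $G$, regression gives $z_i=\boldsymbol\beta'\boldsymbol r_i+\sigma\xi_i$, where the $\xi_i$ are iid $N(0,1)$ and independent of the $\boldsymbol r_i$, and

$$\sigma^2=|\boldsymbol g|^2+\tau^2-\boldsymbol g'G_1\Omega^{-1}G_1'\boldsymbol g=\tau^2+\tau^2\boldsymbol g'(G_1G_1'+\tau^2I)^{-1}\boldsymbol g.$$

Also, $\boldsymbol r_i'\Omega^{-1}\boldsymbol r_i\sim\chi_n^2$ independently of $\boldsymbol b_i$. Thus under $P^*_\tau$, given $G$, the data and the randomization, the $t_i$ are independent, and $t_i$ is distributed as

$$n^{1/2}\boldsymbol\beta'\boldsymbol b_i+\sigma(\boldsymbol b_i'\Omega^{-1}\boldsymbol b_i)^{1/2}\,T_n.\tag{A.2}$$

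By Lemmas A.1 and A.2, Markov's inequality and the standard bound $E\|G_1\|\le2n^{1/2}$, the inequalities

$$\lambda_{\min}(W)>\tau_1^2,\qquad|\boldsymbol g|^2\ge n\delta^2,\qquad\zeta^2\le1/\delta,\qquad\|G_1\|\le2n^{1/2}/\delta$$

all hold outside an event of probability at most $3\delta+2\delta+\delta+\delta=7\delta$. When they hold,

$$\sigma^2\ge\frac{\tau_1^2|\boldsymbol g|^2}{2\zeta^2}\ge\frac{\delta^5}{2},\qquad\|\Omega\|\le\frac{5n}{\delta^2}.$$

Since $\delta<1/10$, the coefficient of $T_n$ in (A.2) is then at least $\delta^4n^{-1/2}$.

The Student density is symmetric and unimodal. Hence each short $J_i$ misses $t_i$ with conditional probability at least

$$P(|T_n|>n^{1/2}q)\ge(3q)^{-n}\ge\frac1{\delta^2p}.$$

It follows that $P^*_{\tau_1}(F\text{ and }t_i\in J_i\text{ for all }i)\le7\delta+e^{-1/\delta}\le8\delta$. Honesty and Step 2 now give

$$P^*_{\tau_1}(F)\le\alpha+8\delta+o(1),\qquad H\to\infty.\tag{A.3}$$

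*Step 4. The critical value is small when $\tau$ is nearly zero.* Fix $L$ with nonzero rows $\boldsymbol l_i'$. As $\tau\to0$, almost surely

$$M\to n^{1/2}\max_i\frac{|\boldsymbol l_i'\boldsymbol g|}{|G_1'\boldsymbol l_i|}\le\{n\boldsymbol g'(G_1G_1')^{-1}\boldsymbol g\}^{1/2}=\frac{n^{1/2}|\boldsymbol g|}{|\zeta|}.$$

This bound corresponds to the case $r=n$ of Theorem 2.1 of Srivastava (2007). The right side is at least $n/\alpha$ with probability at most $(2/\pi)^{1/2}\alpha<\alpha$. Hence $c_\alpha(\Sigma)\le n/\alpha$ for all sufficiently small $\tau$, depending on $L$ but not on $D$. We can therefore fix $0<\tau_0\le\tau_1$, not depending on $H$, for which $c_\alpha(\Sigma)\le n/\alpha$ has prior probability at least $1-\delta$.

*Step 5. Comparing the two priors.* Under $P_\tau^*$, the conditional law of the data given $\Omega$ does not depend on $\tau$. Applying Lemma A.2(b) to $\tau_0$ and $\tau_1$ gives $P^*_{\tau_0}(F)\le P^*_{\tau_1}(F)+6\delta$. By (A.3) and Step 2, $P_{\tau_0}(F)\le\alpha+15\delta$ for large $H$. Thus

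$$P_{\tau_0}\{F^c\text{ and }c_\alpha(\Sigma)\le n/\alpha\}\ge1-\alpha-16\delta=1-\alpha-\eta.$$

The left side is an average over the prior, so some parameter value has the required properties. ∎

For the upper bounds we may assume that $\Sigma$ has unit diagonal, since all the statistics involved are scale invariant. Let $\boldsymbol w_i=(y_{i0},\dots,y_{in})'$, and let $\boldsymbol e_0,\dots,\boldsymbol e_n$ be the coordinate vectors of $\mathbb R^{n+1}$. Let $\theta_i(\gamma)\in[0,\pi/2]$ be the angle between the lines spanned by $\boldsymbol w_i$ and by $\boldsymbol e_0\cos\gamma+\boldsymbol e_1\sin\gamma$. Put

$$\theta(\gamma)=\min_i\theta_i(\gamma),\qquad Q=\cot\theta(0)=n^{-1/2}M,\qquad d_i^2=\sum_{j=2}^ny_{ij}^2,\qquad d=\min_id_i.$$

**LEMMA A.3.** *Let $n\ge2$ and $\Lambda=\sup_{\gamma\ne0}|\theta(\gamma)-\theta(0)|/|\gamma|$. Then $E\Lambda^2\le C_0/n$ for an absolute constant $C_0$.*

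**PROOF.** The function $\theta$ is 1-Lipschitz and has period $\pi$. It is a stationary process, because rotating the pair $(\boldsymbol y_0,\boldsymbol y_1)$ does not change the joint law of the $\boldsymbol y_j$.

Let $\boldsymbol v(\gamma)=\boldsymbol y_1\cos\gamma-\boldsymbol y_0\sin\gamma$, and let $i=i(\gamma)$ be the least index attaining $\theta(\gamma)$. Almost surely, for almost every $\gamma$, the function $\theta$ and all the $\theta_j$ are differentiable at $\gamma$. At such a point,

$$\theta'(\gamma)^2=\theta_i'(\gamma)^2=\frac{v_i(\gamma)^2}{v_i(\gamma)^2+y_{i2}^2+\dots+y_{in}^2}.$$

For fixed $\gamma$, the $n$ vectors $\boldsymbol v(\gamma),\boldsymbol y_2,\dots,\boldsymbol y_n$ are iid and independent of $\boldsymbol y_0\cos\gamma+\boldsymbol y_1\sin\gamma$. Permuting them does not change $i(\gamma)$. Hence the last ratio has expectation $1/n$.

Let $\Lambda(\gamma_0)$ be defined like $\Lambda$, with base point $\gamma_0$ in place of $0$. It is bounded by the maximal function of $|\theta'|$ at $\gamma_0$. The $L^2$ maximal inequality on the circle (Hardy and Littlewood (1930)) gives

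$$\int_0^\pi\Lambda(\gamma_0)^2\,d\gamma_0\le C_0\int_0^\pi\theta'(\gamma)^2\,d\gamma.$$

Taking expectations and using stationarity proves the lemma. ∎

**PROOF OF THEOREM 2.3.** (a) For $0\le j\le n$, let

$$Q_j=\max_i\frac{|y_{ij}|}{(|\boldsymbol w_i|^2-y_{ij}^2)^{1/2}}.$$

These variables are exchangeable, $Q_0=Q$, and $Q_j\le R_j$ for $j\ge1$. With probability at least $k/(n+1)\ge1-\alpha$, $Q_0$ does not exceed the $k$-th smallest of $Q_1,\dots,Q_n,\infty$. On that event $M\le\hat c_\alpha$.

(b) We have $R_1=\max_i|y_{i1}|/d_i$. Define also $R_0=\max_i|y_{i0}|/d_i\ge Q$, and let $i^*$ be the least index attaining $R_0$. Since $i^*$ does not depend on $\boldsymbol y_1$, the variable $\xi=y_{i^*1}$ is $N(0,1)$.

Given $\boldsymbol y_2,\dots,\boldsymbol y_n$, the variables $R_0$ and $R_1$ are iid, and each is a $d^{-1}$-Lipschitz function of a standard normal vector. Hence $E[d^2(R_1-R_0)^2]\le2$. By Lemma A.1, for $u\le e^{-1/2}$,

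$$P\{d\le u(n-1)^{1/2}p^{-1/(n-1)}\}\le e^{1/2}u.$$

Moreover, $p^{1/(n-1)}\le e^2p^{1/n}$, because $\log p\le n^2$. Together with Lemma A.3, these facts give a constant $B=B(\alpha,\eta)$ such that, with probability at least $1-\alpha\eta/2$,

$$\Lambda\le Bn^{-1/2},\qquad|\xi|\le B,\qquad d^{-1}\le B\kappa n^{1/2},\qquad R_1-R_0\le B/d.\tag{A.4}$$

Assume (A.4), let $n\ge\max\{(2\pi B)^2,1/\alpha\}$, and put

$$q_0=n^{1/2}\min\{\kappa^{1/2},(2\pi B)^{-1}\}.$$

Since $\kappa\ge1/n$, we have $q_0\ge1$.

*Case 1: $Q\le q_0$.* Let $i$ attain $R_1$, and choose $|\gamma|\le\pi/2$ with $\tan\gamma=y_{i1}/y_{i0}$. Then $\cot\theta_i(\gamma)=(y_{i0}^2+y_{i1}^2)^{1/2}/d_i\ge R_1$. Hence

$$\arctan R_1-\arctan Q\le\theta(0)-\theta(\gamma)\le\pi\Lambda/2.$$

Put $h=\tan(\pi Bn^{-1/2}/2)\le\pi Bn^{-1/2}$. Then $hQ\le\min(\pi B\kappa^{1/2},1/2)$, and the addition formula for the tangent gives

$$R_1\le\frac{Q+h}{1-hQ}\le(1+2\pi B\kappa^{1/2})Q+2\pi Bn^{-1/2}.$$

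*Case 2: $Q>q_0$.* Choose $\gamma=\arctan(\xi/y_{i^*0})$. As before, $\cot\theta_{i^*}(\gamma)\ge R_0$. Now the angle of rotation satisfies

$$|\gamma|\le\frac{|\xi|}{|y_{i^*0}|}\le\frac{|\xi|}{R_0d}.$$

Since $R_0\ge Q\ge1$,

$$\frac{R_0-Q}{2QR_0}\le\int_Q^{R_0}\frac{dx}{1+x^2}\le\theta(0)-\theta(\gamma)\le\frac{\Lambda|\xi|}{R_0d}.$$

By (A.4), $R_0\le(1+2B^3\kappa)Q$. Also,

$$R_1-R_0\le B^2\kappa n^{1/2}\le B^2\kappa n^{1/2}Q/q_0\le B^2(\kappa^{1/2}+2\pi B\kappa)Q.$$

In both cases $n^{1/2}R_1\le[1+K(\kappa^{1/2}+\kappa)]M+K$, with $K$ depending only on $B$. The pairs $(R_j,M)$ all have the same law, so the expected number of $j$ violating this bound is at most $n\alpha\eta/2$. If $\hat c_\alpha$ violates it, then so do at least

$$n-k+1=\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$$

values of $j$. Markov's inequality proves (b).

(c) If $\kappa\to0$, then $n\to\infty$ and eventually $\log p\le n^2$. It suffices to consider sequences of covariance matrices along which $c_\alpha(\Sigma)\to c_\infty\in[1/2,\infty]$. If $c_\infty=\infty$, the result follows from (b), with $\eta$ arbitrarily small, and $P\{M>c_\alpha(\Sigma)\}\le\alpha$.

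Suppose $c_\infty<\infty$, and fix $\delta>0$. The variables $U_j=\max_i|y_{ij}|$ are iid 1-Lipschitz functions of standard normal vectors. At the index attaining $U_0$, we have $ns_{ii}\sim\chi_n^2$. Hence $M\ge(1-o_P(1))U_0$, and $\limsup P(U_0>c_\infty+\delta)\le\alpha$. By (A.1), $EU_0$ is bounded and

$$\limsup P(U_0>c_\infty+2\delta)\le\alpha'$$

for some $\alpha'<\alpha$.

Gordon (1988) proved that $E\min_i|Y\boldsymbol a_i|\ge E\chi_m-E\max_i\boldsymbol g'\boldsymbol a_i$ for unit vectors $\boldsymbol a_i$, a standard normal matrix $Y$ with $m$ rows, and a standard normal vector $\boldsymbol g$. Taking the rows of $\Sigma^{1/2}$ as the $\boldsymbol a_i$ gives $Ed\ge E\chi_{n-1}-EU_0$. Since $\operatorname{var}d\le1$, it follows that $d\ge(1-o_P(1))n^{1/2}$, and so

$$n^{1/2}R_1\le n^{1/2}U_1/d\le U_1+o_P(1).$$

By Markov's inequality, the proportion of $j$ with $n^{1/2}R_j>U_j+\delta$ is $o_P(1)$. By the law of large numbers, the proportion with $U_j>c_\infty+2\delta$ is at most $\alpha'+o_P(1)$. As $(n-k+1)/n\to\alpha$, we get $P(\hat c_\alpha\le c_\infty+3\delta)\to1$. Taking $\delta$ small proves (c). ∎

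To cover the range $\log p>n^2$, we extrapolate from a random subset of the genes. The next lemma uses the familiar disjoint-ball argument for nearest neighbours; see Biau and Devroye (2015).

**LEMMA A.4.** *Draw $m\ge1$ indices uniformly with replacement from $\{1,\dots,p\}$, independently of the data, and let $M^*$ be the maximum of $|t_i|$ over these indices. For $0<\epsilon\le1/2$,*

$$P\{M>(n^{1/2}+M^*)/\epsilon\}\le(5\epsilon)^n\,p/(m+1).$$

**PROOF.** Write $\theta=\theta(0)$, and let $\theta^*$ be the minimum of $\theta_i(0)$ over the sampled indices. If $\theta\ge\epsilon\theta^*$, then

$$\cot\theta\le\frac1{\epsilon\theta^*}\le\frac{1+\cot\theta^*}{\epsilon}.$$

So it suffices to bound $P(\theta<\epsilon\theta^*)$.

Let $\rho_i$ be the angle between the line through $\boldsymbol w_i$ and the nearest sampled line. If $\theta<\epsilon\theta^*$ and $i$ attains $\theta$, then $\rho_i\ge\theta^*-\theta\ge\theta/(2\epsilon)$.

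Let $V(t)$ be the probability that a uniformly distributed line in $\mathbb R^{n+1}$ lies within angle $t$ of a given line. It is proportional to $\int_0^t\sin^{n-1}s\,ds$. A common rotation of the $\boldsymbol w_i$ preserves their joint law and all the $\rho_i$. Therefore

$$P(\theta<\epsilon\theta^*)\le\sum_iEV(2\epsilon\rho_i)\le(5\epsilon)^n\sum_iEV(\rho_i/2),$$

where we used $\sin s\le s$, and $\sin s\ge4s/5$ on $[0,\pi/4]$.

Now draw one more index. Around each of the $m+1$ sampled lines, place the open ball whose radius is half the angle to the nearest of the other $m$. These balls are disjoint, so their probabilities sum to at most one. By exchangeability, $p^{-1}\sum_iEV(\rho_i/2)\le1/(m+1)$. ∎

**PROOF OF THEOREM 2.1.** Let $\eta=(1/2-\alpha)/2$, so that $1-\alpha-\eta>1/2$. Below, $K$ denotes constants depending only on $\alpha$.

*Lower bound.* By Lemma A.1, every honest multiplier satisfies

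$$P(\hat c>\eta)\ge1-\alpha-P(|t_1|\le\eta)>1/2.$$

For $\Sigma=\mathbf 1\mathbf 1'+\tau^2I$, we have $M\to|T_n|$ in law as $\tau\to0$. The Student laws form a tight family, so $c_\alpha(\Sigma)\le K$ for small $\tau$. Thus $\Pi(n,p)\ge\eta/K$ for all $n$ and $p$.

If $p^{1/n}\ge C$, Theorem 2.2 gives a parameter value with $\operatorname{med}(\hat c)\ge cp^{1/n}$ and $c_\alpha(\Sigma)\le n/\alpha$. Hence $\Pi(n,p)\ge c\alpha\kappa$. If $p^{1/n}<C$, then $\kappa<C$, and the first bound suffices.

*Upper bound.* Choose $n_0$ so that Theorem 2.3(b) applies with this $\eta$ at both levels $\alpha$ and $\alpha/2$. Recall that $c_\alpha(\Sigma)\ge1/2$.

If $n<n_0$, the constant multiplier $n^{1/2}(p/\alpha)^{1/n}$ is honest by Lemma A.1, and it is at most $K\kappa$.

If $n\ge n_0$ and $\log p\le n^2$, Theorem 2.3(b) gives $\hat c_\alpha\le K(1+\kappa)c_\alpha(\Sigma)$ with probability at least $1-\alpha-\eta>1/2$.

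If $n\ge n_0$ and $\log p>n^2$, take

$$m=\lfloor e^{n^2}\rfloor,\qquad\epsilon=\frac15\left\{\frac{\alpha(m+1)}{2p}\right\}^{1/n}\le\frac15.$$

Let $\hat c^*$ be the multiplier (2.1) at level $\alpha/2$, computed from the distinct genes sampled in Lemma A.4. By that lemma and Theorem 2.3(a), the multiplier $\hat c=(n^{1/2}+\hat c^*)/\epsilon$ is honest.

Apply Theorem 2.3(b) conditionally on the sampled genes, and use $M^*\le M$. With probability at least $1-\alpha-\eta$,

$$\hat c^*\le K(1+e^n/n)\,c_\alpha(\Sigma).$$

Since $1/\epsilon\le K\kappa ne^{-n}$, on this event $\hat c\le K\kappa\,c_\alpha(\Sigma)$. This proves the upper bound in all cases.

The last assertion of the theorem follows from Theorem 2.3(a) and (c), since $\alpha<1/2$. ∎
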